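# Subsidy Rules under Imperfect Positive Selection: A Sharp Welfare Guarantee for Any Number of Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsidies sort individuals on information that a policy-maker cannot see. Chen and Xie (2022) showed that they attain the first-best welfare when the treatment is binary, private information is scalar, and selection is positive. This study allows any number of treatments, multidimensional private information, and nonseparable choices. We measure the strength of positive selection by a number $\rho\in[0,1]$ that compares treatments two at a time. First, we show that every subsidy performs at least as well as every mandate that has the same take-up shares and is based on a signal of the private information with correlation $\rho$. The first-best result of Chen and Xie is the binary, scalar case, in which $\rho=1$. Next, in the normal selection model, we show that the fraction of the first-best sorting gain that subsidies guarantee is exactly the smallest pairwise correlation between returns and tastes, however many treatments are offered. Finally, we show that menus of lotteries and payments cannot improve the guarantee, and we characterize when subsidies are exactly first-best.

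## 1 Introduction

Subsidy programs often cover several options. Students receive different amounts of aid at different types of college, and job seekers hold vouchers for competing training courses. The people who choose among these options differ along many unobserved dimensions, and the characteristics that drive their choices overlap only partly with those that drive their returns.

In this paper, we ask how much welfare subsidies deliver in such settings. Our starting point is Proposition 7 of Chen and Xie (2022). It concerns one treatment and one unobserved resistance variable. If the marginal treatment effect (MTE) decreases in resistance, the optimal subsidy does as well as a policy-maker who observes resistance. The reason is that willingness to participate and expected returns rank individuals in the same order. With several treatments or several unobservables, a common order need not exist.

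We replace the common order by an angle. For each pair of treatments, we compare the directions in which private information raises the relative return with those in which it raises the relative preference. Selection has strength $\rho$ if the cosine between them is at least $\rho$. Our main result, Proposition 1, is that a subsidy is then worth at least a signal of the entire private information with correlation $\rho$. The comparison holds at every vector of take-up shares, and nothing is lost as treatments are added. With a binary treatment, the MTE can have any functional form. With more treatments, we impose the angle condition on each term of a decomposition of the MTE.

The result is most explicit in the normal selection model. Call the improvement over a lottery with the same shares the *sorting gain*. Subsidies capture at least the fraction $\rho^*$ of the first-best sorting gain, where $\rho^*$ is the smallest pairwise correlation between returns and tastes. In no such model can this fraction be raised.

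Two further results show the limits of subsidies. There are models in which no incentive-compatible menu exceeds our guarantee. Also, with three or more alternatives and additive subsidies, attaining the first-best at all shares requires the MTE to be affine in tastes with a common slope.

Section 2 sets out the model. Section 3 states the welfare guarantee, and Section 4 shows that it is sharp. Section 5 concludes. The proofs are in the appendices.

### 1.1 Connection to the literature

This study builds on the MTE framework of Heckman and Vytlacil (2005) and on its use for policy choice by Chen and Xie (2022) and Liu (2022). Ida et al. (2022) combine targeting on observables with self-selection into a binary program. Lee and Salanié (2018) and Ura and Zhang (2024) study identification with multidimensional unobservables. To our knowledge, no earlier work gives a welfare guarantee of the kind in Proposition 1.

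It is known that efficiency is hard to implement when private information is multidimensional (Jehiel and Moldovanu, 2001). Our characterization of exact first-best welfare is an elementary relative of that result and of the affine maximizer theorem of Roberts (1979). Our main result bounds the loss when efficiency is out of reach.

The proof uses three existing tools. The first is the noise stability theorem of Borell (1985). The second is Gaussian interpolation, in the form of Nourdin, Peccati and Viens (2014). The third is a recent isoperimetric inequality for vector-valued maps (Lemma 1), which extends the multi-bubble inequality of Milman and Neeman (2022). That lemma is not a contribution of this paper: see Proposition 4.5 of arXiv:2612.50625 and, for partitions, Section 7 of arXiv:2612.31389. We also prove a reverse form of Borell's inequality for aligned sets (Lemma 2), using the Hessian computation of Mossel and Neeman (2015).

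## 2 The Model

We condition on observed characteristics throughout. A personalized rule applies the results separately at each of their values.

### 2.1 Data-generating process

There are $K+1\ge2$ treatment statuses $j=0,\dots,K$, with integrable potential outcomes $Y_j$. Private information is a vector $U\in\mathbb R^n$. Let
$$m_j(u)=\mathbb E[Y_j\mid U=u].$$
A double subscript denotes a difference, so $m_{jk}=m_j-m_k$ is the MTE of $j$ relative to $k$.

A subsidy is an element $z$ of an arbitrary action space $\mathcal Z$. It does not affect $(Y_0,\dots,Y_K,U)$. An individual offered $z$ chooses
$$D^z=\arg\max_j v_j(z,U).$$

**Assumption 1** (Regularity). *$U$ is standard normal. For each $z$, the functions $v_j(z,\cdot)$ are continuously differentiable with gradients of at most polynomial growth, and ties have probability zero.*

The normal law plays the role of the usual uniform normalization of resistance. When $n\geq2$, it also fixes the coordinates in which we measure angles. The dependence of $v_j$ on $z$ is unrestricted, so income effects and defiers are allowed.

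### 2.2 Subsidy rules and benchmark policies

The welfare and take-up shares of a subsidy are
$$S(z)=\mathbb E[Y_{D^z}],\qquad p_j(z)=\mathbb P(D^z=j).$$
As in the welfare comparisons of Chen and Xie (2022, Section 4), payments are not counted as costs. Resource costs enter in Corollary 1.

For $r\in[0,1]$, define the signal
$$U^r=rU+\sqrt{1-r^2}\,\tilde U,$$
where $\tilde U$ is standard normal and independent of everything else. A policy-maker who sees $U^r$ can mandate treatment $j$ with probability $\tau_j(U^r)$. Her best welfare at shares $p$ is
$$S_r(p)=\sup\Big\{\sum_j\mathbb E[\tau_j(U^r)Y_j]:\ \mathbb E[\tau(U^r)]=p\Big\}.$$
Thus $S_0(p)=\sum_jp_j\mathbb E[Y_j]$ is the welfare of a lottery, and $S_1(p)$ is the first-best welfare at shares $p$.

## 3 Welfare Properties of Subsidy Rules

### 3.1 The strength of positive selection

Let $\rho\in[0,1]$. A function $h$ is **$\rho$-aligned** with a differentiable function $v$ if $h(u'+c)\ge h(u')$ for all $u'$ whenever, for some $u$ with $\nabla v(u)\ne0$,
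$$c\cdot\nabla v(u)\ge\sqrt{1-\rho^2}\,|c|\,|\nabla v(u)|.$$
That is, $h$ weakly increases in every direction that raises $v$ steeply enough. For continuously differentiable $h$, duality of circular cones shows that this is equivalent to
$$\nabla h(u')\cdot\nabla v(u)\ge\rho\,|\nabla h(u')|\,|\nabla v(u)|\quad\text{for all }u,u'.\tag{1}$$

**Assumption 2** (Positive Selection of Strength $\rho$). *We can write*
$$m_j=m_*+\sum_i\lambda_{ji}h_i+\eta_j,$$
*where $m_*$ and the finitely many factors $h_i$ are integrable, the loadings $\lambda_{ji}$ are constants, and the $\eta_j$ are Lipschitz and continuously differentiable. There are vectors $a_0,\dots,a_K$ in some $\mathbb R^d$ such that, for all $z$ and $j\ne k$:*

*(i) $(\lambda_{ji}-\lambda_{ki})h_i$ is $\rho$-aligned with $v_{jk}(z,\cdot)$ for every $i$;*

*(ii) for all $u,u'$, $\ |\nabla\eta_{jk}(u')|\le|a_{jk}|$ and $\nabla\eta_{jk}(u')\cdot\nabla v_{jk}(z,u)\ge\rho\,|a_{jk}|\,|\nabla v_{jk}(z,u)|$.*

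Either part of the decomposition may be zero. If $\eta_j(u)=\mu_j+a_j\cdot u$, condition (ii) says only that $\eta_{jk}$ is $\rho$-aligned with $v_{jk}$. The general form of (ii) also admits nonlinear terms with controlled slopes.

**Example 1** (Binary Treatment). When $K=1$, take $m_*=m_0$ and the single factor $h=m_{10}$. The assumption holds whenever the MTE is $\rho$-aligned with $v_{10}$.

The model of Chen and Xie is $D^z=\mathbf 1\{g(z)\ge U_D\}$ with $U_D$ uniform. For $0<g(z)<1$, put $U=-\Phi^{-1}(U_D)$ and $v_{10}=\Phi^{-1}(g(z))+u$, where $\Phi$ is the normal distribution function. Their positive selection assumption is then our assumption with $\rho=1$.

**Example 2** (Treatment-Specific Skills). Let $n=K+1$, $v_j=z_j+u_j$, and $m_j=H_j(u_j)$, where the $H_j$ are arbitrary nondecreasing functions. With one factor for each treatment, the assumption holds with $\rho=1/\sqrt2$ for every $K$.

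**Example 3** (Normal Selection Model). Let $\mathcal Z=\mathbb R^{K+1}$ and
$$v_j=z_j+b_j\cdot u,\qquad m_j=\mu_j+a_j\cdot u,$$
where the $b_j$ are distinct and the $a_j$ are not all equal. This is multinomial probit choice with arbitrarily correlated tastes and returns. Define
$$\rho^*=\min_{j,k:\,a_j\ne a_k}\operatorname{Corr}(a_{jk}\cdot U,\ b_{jk}\cdot U).$$
If $\rho^*\ge0$, the assumption holds with $\rho=\rho^*$.

### 3.2 Subsidies are worth a signal

The following proposition is our main result.

**Proposition 1** (Welfare Guarantee). *Suppose that Assumptions 1 and 2 hold. Then, for any number of treatments and every subsidy $z\in\mathcal Z$,*
$$S(z)\ \ge\ S_\rho(p(z)).$$

The proposition applies to every subsidy, whether or not it is optimal. A policy-maker who adjusts subsidies to fill given capacities therefore obtains the guarantee without knowing the MTE. At $\rho=0$, the subsidy weakly dominates a lottery with the same shares. At $\rho=1$, it is first-best at those shares.

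**Corollary 1** (Optimal Subsidies). *Suppose in addition that every strictly positive share vector is induced by some subsidy. For any continuous resource cost $c(p)$,*
$$\sup_z\{S(z)-c(p(z))\}\ge\sup_p\{S_\rho(p)-c(p)\}.$$
*In particular, $\sup_zS(z)\ge\mathbb E\big[\max_j\mathbb E[Y_j\mid U^\rho]\big]$.*

The added condition holds in Examples 2 and 3. In the model of Chen and Xie, when subsidies can reach all interior take-up rates, the last inequality is their first-best result.

### 3.3 The exact guarantee in the normal selection model

In Example 3, a signal with correlation $r$ is worth the fraction $r$ of the first-best sorting gain. This turns Proposition 1 into a ratio, which we can determine exactly.

**Proposition 2** (Exact Fraction of the First-best Gain). *In Example 3, $S_r=(1-r)S_0+rS_1$. If $\rho^*\ge0$, then*
$$S(z)-S_0(p(z))\ \ge\ \rho^*\big[S_1(p(z))-S_0(p(z))\big]\quad\text{for all }z,$$
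*and this statement is false for every larger constant. If $\rho^*<0$, some subsidy is strictly worse than the lottery with the same shares.*

The worst case is thus approached when only two treatments are effectively on offer. Competition among many treatments causes no further loss, even when the pairs differ greatly in the dispersion of returns.

Corollary 1 also gives $\sup_zS(z)\ge\mathbb E\max_j(\mu_j+\rho^*a_j\cdot U)$ when $\rho^*\geq0$. If the $\mu_j$ are equal, the optimal subsidy therefore secures at least the fraction $\rho^*$ of the unconstrained first-best gain over the best mandate.

## 4 Limits of Subsidy Rules

### 4.1 Richer menus do not improve the guarantee

In Example 3, a *menu* is a set of pairs $(x,t)$, where $x$ is a lottery over treatments and $t$ is a payment. Individuals choose a pair that maximizes $\sum_jx_jb_j\cdot U+t$. We consider menus for which such a choice exists and is measurable. These cover all incentive-compatible mechanisms with quasilinear utility.

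**Proposition 3** (Sharpness). *Fix $\rho\in[0,1]$.*

*(i) Let $K=1$, $v_{10}=z+u_1$, and $m_{10}=H(\rho u_1+\sqrt{1-\rho^2}\,u_2)$, where $H$ is any nondecreasing function that is integrable under the normal law. Then $S(z)=S_\rho(p(z))$ for all $z$.*

*(ii) For every $K$, there is a normal selection model with all pairwise correlations equal to $\rho$ in which every menu with shares $p$ has welfare at most $S_\rho(p)$. For even $K$, the model can be chosen so that the taste differences $b_{j0}\cdot U$ determine $U$.*

In the last case, individuals' preferences contain all the information needed for the first-best. The entire loss comes from incentive constraints.

### 4.2 When subsidies are exactly first-best

For the next result, we drop Assumptions 1 and 2. Private information is a taste vector $(V_1,\dots,V_K)$ with an everywhere positive density, and $V_0=0$. Choices are $D^z=\arg\max_j(z_j+V_j)$ for $z\in\mathbb R^{K+1}$. We assume that $m_j(V)=\mathbb E[Y_j\mid V]$ is continuous. The first-best policy-maker observes $V$.

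**Proposition 4** (Characterization of First-best Subsidies). *Every subsidy is first-best at its own shares if and only if one of the following holds:*

*(i) $K=1$ and $m_{10}$ is nondecreasing;*

*(ii) $K\ge2$ and $m_{j0}(V)=\mu_j+\kappa V_j$ for all $j\geq1$, for some constants $\mu_j$ and a common $\kappa\ge0$.*

With two alternatives, exact optimality at all shares is a shape restriction. With three or more, it is a knife-edge condition, and Proposition 1 describes what survives away from it.

## 5 Conclusion

In this study, we extend the first-best property of subsidy rules to a sharp guarantee under imperfect positive selection. The guarantee allows multidimensional private information and does not deteriorate with the number of treatments. In the normal selection model, a single pairwise correlation determines it.

One question remains open. For $K\ge2$, Assumption 2 restricts each term of a decomposition of the MTE. We do not know whether $\rho$-alignment of each $m_{jk}$ alone is sufficient. It is sufficient when $K=1$ and when the MTE is affine.

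## Appendix A. Proofs of the Results in the Main Text

Let $\gamma$ be the standard normal measure and $\varphi$ its density. Write $I(a)=\varphi(\Phi^{-1}(a))$. For a square-integrable random vector $R\in\mathbb R^d$, let
$$C(R)=\sup\mathbb E[R\cdot G],$$
where the supremum is over couplings of $R$ with a standard normal $G\in\mathbb R^d$.

The functional $C$ depends only on the law of $R$. It is invariant under translations and orthogonal maps, and it is positively homogeneous. Gluing couplings gives
$$|C(R)-C(R')|\le\sqrt d\,\|R-R'\|_{L^2}.$$
For an event of probability $a$, the indicator has $C=I(a)$. Let $\|\cdot\|_*$ denote the nuclear norm, the sum of the singular values.

**Lemma 1** (Vector-Valued Isoperimetry). *If $F:\mathbb R^n\to\mathbb R^d$ is bounded and continuously differentiable, with a derivative of at most polynomial growth, then $C(F(U))\le\mathbb E\|\nabla F(U)\|_*$.*

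This is the known inequality discussed in Section 1.1. Appendix B proves it in the form used here.

Let $\Gamma_\rho(a,b)$ be the probability that two standard normal variables with correlation $\rho$ lie below $\Phi^{-1}(a)$ and $\Phi^{-1}(b)$, respectively. Borell's (1985) theorem states that, for Borel $A$ and measurable $\tau:\mathbb R^n\to[0,1]$,
$$\mathbb E[\mathbf 1_A(U)\tau(U^\rho)]\le\Gamma_\rho(\gamma(A),\mathbb E\tau(U)).\tag{A.1}$$
The theorem is usually stated for indicators $\tau$. This suffices, because an indicator maximizes the left side among functions with a given mean.

**Lemma 2** (Overlap of Aligned Sets). *Let $\mathbf 1_A$ and $\mathbf 1_B$ be almost everywhere limits of continuously differentiable functions $f_\varepsilon,g_\varepsilon:\mathbb R^n\to[0,1]$ with gradients of at most polynomial growth. Suppose that*
$$\nabla f_\varepsilon(u')\cdot\nabla g_\varepsilon(u)\ge\rho\,|\nabla f_\varepsilon(u')|\,|\nabla g_\varepsilon(u)|\quad\text{for all }u,u'.$$
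*Then $\gamma(A\cap B)\ge\Gamma_\rho(\gamma(A),\gamma(B))$.*

*Proof.* We may assume that both measures lie in $(0,1)$. By continuity in $\rho$, we may also assume $\rho<1$. Put $P_tf(x)=\mathbb Ef(x+\sqrt tU)$, $a=P_t\mathbf 1_A$, and $b=P_t\mathbf 1_B$. Let $\alpha=\Phi^{-1}(a)$ and $\beta=\Phi^{-1}(b)$.

We have $\nabla P_tf(x)=t^{-1/2}\mathbb E[f(x+\sqrt tU)U]$. Hence $\nabla P_tf_\varepsilon\to\nabla a$ and $\nabla P_tg_\varepsilon\to\nabla b$. The same formula gives $|\nabla a|\le t^{-1/2}I(a)$, and likewise for $b$. Thus
$$|\nabla\alpha|^2,\ |\nabla\beta|^2\le1/t.\tag{A.2}$$

Averaging the hypothesis over independent $u$ and $u'$ gives
$$\nabla P_tf_\varepsilon\cdot\nabla P_tg_\varepsilon\ge\rho\,P_t|\nabla f_\varepsilon|\;P_t|\nabla g_\varepsilon|.$$
By Lemma 1 with $d=1$,
$$\sqrt t\,P_t|\nabla f_\varepsilon|(x)\ge C(f_\varepsilon(x+\sqrt tU))\to I(a(x)),$$
and likewise for $g_\varepsilon$. Therefore
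$$\nabla\alpha\cdot\nabla\beta\ge\rho/t.\tag{A.3}$$

Let $\varphi_\rho$ be the bivariate normal density with correlation $\rho$, evaluated at $(\alpha,\beta)$. Differentiation gives
$$\partial_{aa}\Gamma_\rho=-\frac{\rho\varphi_\rho}{I(a)^2},\qquad\partial_{ab}\Gamma_\rho=\frac{\varphi_\rho}{I(a)I(b)},\qquad\partial_{bb}\Gamma_\rho=-\frac{\rho\varphi_\rho}{I(b)^2}.$$
Let $X_s$ be Brownian motion started at zero, and evaluate $a,b$ at $(t,x)=(1-s,X_s)$. Both are martingales. By Itô's formula, $\Gamma_\rho(a,b)$ has drift
$$\varphi_\rho\Big[\nabla\alpha\cdot\nabla\beta-\frac\rho2\big(|\nabla\alpha|^2+|\nabla\beta|^2\big)\Big],$$
which is nonnegative by (A.2) and (A.3). The process is bounded, so it is a submartingale. It starts at $\Gamma_\rho(\gamma(A),\gamma(B))$ and converges almost surely to $\mathbf 1_{A\cap B}(X_1)$. Taking expectations proves the lemma. ∎

**Proof of Proposition 1.** Fix $z$, and write $D=D^z$ and $p=p(z)$. Let $D'$ be drawn from a policy $\tau(U^\rho)$ with shares $p$. We show that $\mathbb Em_D(U)\ge\mathbb Em_{D'}(U)$ term by term. The common term $m_*$ cancels.

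Define $s_j=e^{v_j/\varepsilon}/\sum_ke^{v_k/\varepsilon}$. As $\varepsilon\downarrow0$, $s_j\to\mathbf 1\{D=j\}$ almost everywhere. Also,
$$\nabla s_j=\varepsilon^{-1}\sum_ks_js_k\nabla v_{jk}.\tag{A.4}$$

*Step 1: the factors.* Fix $h=h_i$. For a real number $\lambda$, let $\mathcal J=\{j:\lambda_{ji}>\lambda\}$. By Assumption 2(i), $h$ is $\rho$-aligned with $v_{jk}$ whenever $j\in\mathcal J$ and $k\notin\mathcal J$. The same holds for the indicator of $A_y=\{h>y\}$, and hence for its mollifications $f_\varepsilon$. These therefore satisfy (1).

Put $B=\{D\in\mathcal J\}$ and $g_\varepsilon=\sum_{j\in\mathcal J}s_j$. In (A.4), the terms with both indices in $\mathcal J$ cancel, so
$$\nabla g_\varepsilon=\varepsilon^{-1}\sum_{j\in\mathcal J,\,k\notin\mathcal J}s_js_k\nabla v_{jk}.$$
By (1) and the triangle inequality, the hypothesis of Lemma 2 holds. Since $\mathbb P(D'\in\mathcal J)=\gamma(B)$, Lemma 2 and (A.1) give
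$$\mathbb P(U\in A_y,\,D\in\mathcal J)\ge\Gamma_\rho(\gamma(A_y),\gamma(B))\ge\mathbb P(U\in A_y,\,D'\in\mathcal J).$$
Now use $h=\int(\mathbf 1\{h>y\}-\mathbf 1\{0>y\})\,dy$ and the equality of shares. This yields
$$\mathbb E\big[h(U)(\mathbf 1\{D\in\mathcal J\}-\mathbf 1\{D'\in\mathcal J\})\big]\ge0.$$
Integrating over $\lambda$ gives $\mathbb E[\lambda_{Di}h_i(U)]\ge\mathbb E[\lambda_{D'i}h_i(U)]$.

*Step 2: a lower bound for the subsidy.* Subtracting constants, we may assume $\mathbb E\eta_j(U)=0$, because $D$ and $D'$ have the same law. Let $T_rf(u)=\mathbb Ef(ru+\sqrt{1-r^2}\,\tilde U)$. We use the Gaussian covariance identity
$$\operatorname{Cov}(f(U),g(U))=\mathbb E[\kappa^f(U)\cdot\nabla g(U)],\qquad\kappa^f=\int_0^1T_r\nabla f\,dr.\tag{A.5}$$
The vector $\kappa^{\eta_{jk}}(u)$ is an average of gradients of $\eta_{jk}$. By (A.4), (A.5), and Assumption 2(ii),
$$\mathbb E\sum_j\eta_js_j=\frac1\varepsilon\,\mathbb E\sum_{j<k}s_js_k\,\kappa^{\eta_{jk}}\cdot\nabla v_{jk}\ \ge\ \frac\rho\varepsilon\,\mathbb E\sum_{j<k}s_js_k|a_{jk}||\nabla v_{jk}|.$$
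The map $R_\varepsilon=\sum_js_ja_j$ has derivative $\varepsilon^{-1}\sum_{j<k}s_js_k\,a_{jk}\nabla v_{jk}^{\top}$. Each matrix $a_{jk}\nabla v_{jk}^\top$ has nuclear norm $|a_{jk}||\nabla v_{jk}|$. The triangle inequality and Lemma 1 therefore give
$$\mathbb E\sum_j\eta_js_j\ge\rho\,\mathbb E\|\nabla R_\varepsilon\|_*\ge\rho\,C(R_\varepsilon(U)).$$
Letting $\varepsilon\downarrow0$, we obtain
$$\mathbb E\eta_D(U)\ge\rho\,C(a_D).\tag{A.6}$$

*Step 3: an upper bound for the mandate.* Put $F_j=T_\rho\eta_j$. Then $\mathbb E\eta_{D'}(U)=\mathbb EF_{D'}(U^\rho)$. Both $|\nabla F_{jk}|$ and $|\kappa^{F_{jk}}|$ are at most $\rho|a_{jk}|$.

Fix $y\in\mathbb R^{K+1}$ and an independent standard normal $G\in\mathbb R^d$. For $t\in[0,1]$, let
$$Z_j(t)=\sqrt t\,F_j(U)+\sqrt{1-t}\,\rho\,a_j\cdot G+y_j,\qquad w_j=\frac{e^{Z_j/\varepsilon}}{\sum_ke^{Z_k/\varepsilon}}.$$
By (A.5), for $0<t<1$,
$$\frac d{dt}\mathbb E\Big[\varepsilon\log\sum_je^{Z_j/\varepsilon}\Big]=\frac1{2\varepsilon}\,\mathbb E\sum_{j<k}w_jw_k\big(\kappa^{F_{jk}}\cdot\nabla F_{jk}-\rho^2|a_{jk}|^2\big)\le0.$$
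Compare $t=1$ with $t=0$ and let $\varepsilon\downarrow0$. This gives the second inequality in
$$\mathbb EF_{D'}(U^\rho)\le\mathbb E\max_j(F_j(U)+y_j)-y\cdot p\le\mathbb E\max_j(\rho\,a_j\cdot G+y_j)-y\cdot p.$$
By Kantorovich duality, the infimum of the right side over $y$ is $\rho\,C(a_D)$. Together with (A.6), this gives $\mathbb E\eta_D(U)\ge\mathbb E\eta_{D'}(U)$.

Adding the terms and taking the supremum over $\tau$ completes the proof. ∎

**Proof of Corollary 1.** Mix any policy $\tau(U^\rho)$ with a uniform lottery, giving the lottery weight $\varepsilon$. The resulting shares are strictly positive, so some subsidy induces them. Apply Proposition 1 and let $\varepsilon\downarrow0$. For the last claim, set $c=0$ and mandate a treatment that maximizes $\mathbb E[Y_j\mid U^\rho]$. ∎

**Proof of Proposition 2.** We have $\mathbb E[U\mid U^r]=rU^r$, and randomized policies generate all couplings of the treatment with $U^r$. Hence, for any $D$ with law $p$,
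$$S_r(p)=\mu\cdot p+r\,C(a_D).$$
This proves the first claim. The displayed inequality then follows from Proposition 1.

Let $(j,k)$ attain $\rho^*$. Set $z_j=z_k=0$ and send all other subsidies to $-\infty$. The choice converges almost surely to $j$ if $b_{jk}\cdot U>0$, and to $k$ otherwise. Therefore
$$S(z)-S_0(p(z))\to\frac{\rho^*|a_{jk}|}{\sqrt{2\pi}},\qquad S_1(p(z))-S_0(p(z))\to\frac{|a_{jk}|}{\sqrt{2\pi}}>0.$$
The remaining claims follow. ∎

**Proof of Proposition 3.** (i) Let $e=(\rho,\sqrt{1-\rho^2})$. The pairs $(e\cdot U,U_1)$ and $(e\cdot U,e\cdot U^\rho)$ have the same law. A threshold policy based on $e\cdot U^\rho$ thus reproduces the shares and welfare of $z$. Proposition 1 gives the opposite inequality.

(ii) Take an even $n\ge K$, affinely independent $b_0,\dots,b_K\in\mathbb R^n$, and an orthogonal antisymmetric matrix $J$. Set
$$a_j=\big(\rho\,\mathrm{Id}+\sqrt{1-\rho^2}\,J\big)b_j.$$
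The matrix in parentheses is orthogonal, and every pairwise correlation equals $\rho$.

Given a menu, let $W(u)$ be the indirect utility and $x(u)$ the chosen lottery. The function $W$ is convex, with bounded subgradient $\sum_jx_j(u)b_j$. It is therefore Lipschitz, and this vector equals $\nabla W$ almost everywhere. Rotation invariance gives
$$\mathbb E[\nabla W(U)\cdot JU]=\frac d{dt}\Big|_{t=0}\mathbb EW(e^{tJ}U)=0.$$
Let $D$ be the realized treatment. Then
$$\mathbb E[a_D\cdot U]=\rho\,\mathbb E[b_D\cdot U]\le\rho\,C(b_D)=\rho\,C(a_D),$$
so welfare is at most $S_\rho(p)$. For even $K$, take $n=K$, which makes the $b_{j0}$ a basis. ∎

**Proof of Proposition 4.** Under (i), a threshold rule maximizes welfare at its take-up rate. Under (ii), any $D'$ with the same law as $D^z$ satisfies $\mathbb E[V_{D'}+z_{D'}]\le\mathbb E[V_{D^z}+z_{D^z}]$. Hence $\mathbb EV_{D'}\le\mathbb EV_{D^z}$, which proves sufficiency.

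Conversely, take two taste vectors $v,v'$ with $v_{jk}>v'_{jk}$. Choose $z_k-z_j$ strictly between these numbers, and make all other subsidies sufficiently negative. Individuals near $v$ choose $j$, and those near $v'$ choose $k$. If $m_{jk}(v)<m_{jk}(v')$, exchanging the treatments of equal small masses would raise welfare without changing shares. Thus $m_{jk}(v)\ge m_{jk}(v')$.

By continuity, $m_{jk}(v)=H_{jk}(v_{jk})$ for a continuous nondecreasing $H_{jk}$. This proves (i) when $K=1$. For distinct $j,k\ge1$, we have $H_{j0}(s)-H_{k0}(t)=H_{jk}(s-t)$. It follows that
$$H_{j0}(s+y)-H_{j0}(s)=H_{k0}(t+y)-H_{k0}(t)\quad\text{for all }s,t,y.$$
The common increment is a continuous additive function of $y$, so it equals $\kappa y$. Monotonicity gives $\kappa\ge0$. ∎

## Appendix B. The Vector-Valued Isoperimetric Inequality

We prove Lemma 1 to keep the paper self-contained. The route through concavity in the covariance and the heat flow appears in Section 7 of arXiv:2612.31389. Steps 1 and 2 are a stability estimate for flat partitions, in the spirit of Milman and Xu (2025).

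**Step 1: an estimate for divergence-free fields.** Work on $\mathbb R^N$, $N\ge2$, with expectations under $\gamma$. Let $\delta_j=x_j-\partial_j$ be the adjoint of $\partial_j$. Let $\psi$ be smooth, with bounded second and third derivatives and $H=\nabla^2\psi\succeq c\,\mathrm{Id}$ for some $c>0$.

We claim that, for a symmetric matrix $\Lambda$ and a field $w\in C_c^\infty$ with $\sum_j\delta_jw_j=0$,
$$\big(\mathbb E[w^\top H\Lambda x]\big)^2\le\mathbb E[w^\top Hw]\;\mathbb E\operatorname{tr}(\Lambda H\Lambda).\tag{B.1}$$

For an antisymmetric matrix field $\omega\in C_c^\infty$, put $(\delta\omega)_i=\sum_j\delta_j\omega_{ij}$. Integrate by parts twice, using $\partial_j\delta_l=\delta_l\partial_j+\mathbf 1\{j=l\}$. Third derivatives of $\psi$ cancel against the antisymmetry of $\omega$, leaving
$$\mathbb E[(\delta\omega)^\top H\delta\omega]=\mathbb E\operatorname{tr}(\omega^\top H\omega)+\mathbb E\sum_{i,j,k,l}H_{ik}\,\partial_l\omega_{ij}\,\partial_j\omega_{kl}.\tag{B.2}$$

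Let $(\mathcal D\omega)_{ijl}$ be the cyclic sum of $\partial_l(H\omega+\omega H)_{ij}$. Third derivatives cancel here as well. At a fixed point, diagonalize $H$, with eigenvalues $\lambda_i$. The last integrand in (B.2) is then a sum of nonnegative terms and of one term $-2Q(\alpha)$ for each triple $i<j<l$, where
$$\alpha=(\alpha_i,\alpha_j,\alpha_l)=(\partial_i\omega_{jl},\partial_j\omega_{li},\partial_l\omega_{ij}),\qquad Q(\alpha)=\lambda_i\alpha_j\alpha_l+\lambda_j\alpha_l\alpha_i+\lambda_l\alpha_i\alpha_j.$$
The quadratic
$$Q(\alpha-s\mathbf 1)=Q(\alpha)-s(\mathcal D\omega)_{ijl}+s^2(\lambda_i+\lambda_j+\lambda_l)$$
is nonpositive when $s$ is the median entry of $\alpha$. Its discriminant is therefore nonnegative, so $2Q(\alpha)\le(\mathcal D\omega)_{ijl}^2/(6c)$. Thus
$$\mathbb E\operatorname{tr}(\omega^\top H\omega)\le\mathbb E[(\delta\omega)^\top H\delta\omega]+\frac1{6c}\,\mathbb E\sum_{i<j<l}(\mathcal D\omega)_{ijl}^2.\tag{B.3}$$
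Cutoffs and Friedrichs' mollification lemma extend (B.3) to all $\omega$ for which $\omega$, $\delta\omega$, and $\mathcal D\omega$ belong to $L^2(\gamma)$.

The field $\varphi w$ is compactly supported and divergence-free. By the Poincaré lemma with compact supports, $\delta\omega=w$ has a smooth compactly supported solution. Among all solutions in $L^2(\gamma)$, choose the one that minimizes $\mathbb E\operatorname{tr}(\omega^\top H\omega)$.

For a totally antisymmetric test field $\theta$, adding $\sum_l\delta_l\theta_{ijl}$ to $\omega_{ij}$ does not change $\delta\omega$. Minimality therefore gives $\mathcal D\omega=0$, and (B.3) yields $\mathbb E\operatorname{tr}(\omega^\top H\omega)\le\mathbb E[w^\top Hw]$. One more integration by parts gives $\mathbb E[w^\top H\Lambda x]=\mathbb E\operatorname{tr}(\omega^\top H\Lambda)$. The Cauchy–Schwarz inequality proves (B.1).

Now let $\psi$ be any convex Lipschitz function. Mollify it, add $\varepsilon|x|^2/2$, and pass to the limit. Then (B.1) holds with $H$ equal to the Hessian measure of $\psi$.

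**Step 2: concavity in the covariance.** For a strictly positive probability vector $p\in\mathbb R^N$, let
$$\mathcal I(\Sigma,p)=\sup\mathbb E[G_D],$$
where the supremum is over couplings of $G\sim N(0,\Sigma)$ and $D\sim p$. This function is continuous in $\Sigma$. For $\Sigma\succ0$,
$$\mathcal I(\Sigma,p)=\min_z\{g(\Sigma,z)-z\cdot p\},\qquad g(\Sigma,z)=\mathbb E\max_j(G_j+z_j).$$
The objective is coercive on $\mathbf 1^\perp$. Its Hessian is a graph Laplacian with positive weights on all pairs, so the minimizer in $\mathbf 1^\perp$ is unique and smooth in $(\Sigma,p)$.

Let $L$ be the Hessian at the minimizer and $L^+$ its pseudoinverse. The envelope theorem, the heat equation $\partial_\Sigma g=\frac12\nabla_z^2g$, and homogeneity give
$$\nabla_p^2\mathcal I=-L^+,\qquad\partial_\Sigma\mathcal I=\tfrac12L,\qquad\mathcal I=\operatorname{tr}(\Sigma L).\tag{B.4}$$

Put $A=\Sigma^{1/2}$, with rows $A_j$, and let $\psi(x)=\max_j(Ax+z)_j$ at the minimizing $z$. Its Hessian $H$ is carried by the facets $F_{jk}$ between the $N$ convex cells. On $F_{jk}$, it has surface density $|A_k-A_j|\nu_{jk}\nu_{jk}^\top$, where $\nu_{jk}=(A_k-A_j)/|A_k-A_j|$. Write
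$$\langle v,w\rangle=\int\varphi\,v^\top Hw,\qquad T=\int\varphi\operatorname{tr}(\Lambda H\Lambda),\qquad\Psi(y)=\int\psi(x+y)\,d\gamma(x).$$
Subscripts on $\Psi$ denote derivatives at zero. Differentiating the minimum twice and using the heat equation gives
$$4\frac{d^2}{ds^2}\Big|_{s=0}\mathcal I(\Sigma+sA\Lambda A,p)=\min_b\Big\{\sum\Lambda_{ij}\Lambda_{kl}\Psi_{ijkl}+2\sum b_k\Lambda_{ij}\Psi_{ijk}+\sum b_ib_k\Psi_{ik}\Big\}.$$
The derivatives $\Psi_{ik}$, $\Psi_{ikj}$, and $\Psi_{ikjl}$ are the integrals of $\varphi H_{ik}$ against $1$, $x_j$, and $x_jx_l-\mathbf 1\{j=l\}$, respectively. The right side is therefore
$$\min_b\|\Lambda x+b\|^2-T.\tag{B.5}$$

Let $v=\Lambda x+b$ attain the minimum. Then $\int\varphi Hv=0$. Since the $A_j$ are linearly independent, this says that $\varphi v$ has zero net flux out of each cell.

Approximate $v\cdot\nu_{jk}$ in $L^2(F_{jk},\varphi)$ by smooth functions that are compactly supported inside the facet and have the same flux. Multiply these by $\varphi\nu_{jk}$, and extend them in the normal direction with a narrow cutoff equal to one near the facet. The resulting field has divergence compactly supported inside the open cells, with integral zero on each cell. Such a function is the divergence of a field compactly supported in that cell, which we subtract.

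Dividing by $\varphi$, we obtain fields $w$ admissible in (B.1) with $\|w-v\|\to0$. Since $\langle v,\Lambda x\rangle=\|v\|^2$, (B.1) gives $\|v\|^2\le T$. Thus (B.5) is nonpositive, and $\mathcal I$ is concave in $\Sigma$.

**Step 3: a bound on first moments.** Let $D\sim p$ be coupled with a standard normal $U\in\mathbb R^n$, and let $e_j$ be the coordinate vectors of $\mathbb R^N$. Set $B=\mathbb E[e_DU^\top]$ and $M=L^+B$. By the definition of $\mathcal I$, concavity, and (B.4),
$$\operatorname{tr}(B^\top L^+B)=\mathbb E[(MU)_D]\le\mathcal I(MM^\top,p)\le\tfrac12\mathcal I(\Sigma,p)+\tfrac12\operatorname{tr}(B^\top L^+B).$$
Hence
$$\operatorname{tr}(B^\top L^+B)\le\mathcal I(\Sigma,p).\tag{B.6}$$

**Step 4: the heat flow.** Take a partition of $\mathbb R^n$ into $N$ sets of positive measure. Let $p(t,x)$ be their probabilities under $x+\sqrt tU$, and put $\mathcal U(t,x)=\mathcal I(\Sigma,p(t,x))$. We have $\nabla_xp=t^{-1/2}B$ for a matrix $B$ as in Step 3. By (B.4) and (B.6),
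$$\big(\partial_t-\tfrac12\Delta\big)\mathcal U=\frac{\operatorname{tr}(B^\top L^+B)}{2t}\le\frac{\mathcal U}{2t}.$$
Thus $t^{-1/2}\mathcal U$ is a subsolution of the heat equation that is bounded away from $t=0$. For $0<t<1$,
$$\mathcal U(1,0)\le t^{-1/2}\,\mathbb E\,\mathcal U(t,\sqrt{1-t}\,U).$$
By continuity, this also holds for singular $\Sigma$.

Let $F$ take finitely many values, and choose $\Sigma$ to be their Gram matrix. The inequality becomes
$$C(F(U))\le t^{-1/2}\int C\big(F(\sqrt{1-t}\,u+\sqrt t\,U)\big)\,d\gamma(u).$$
Uniform approximation extends it to every bounded measurable $F$.

Finally, take $F$ as in Lemma 1. Subtract the constant $F(\sqrt{1-t}\,u)$ inside $C$ and let $t\downarrow0$. By dominated convergence, the right side tends to $\int C(\nabla F(u)U)\,d\gamma(u)$. For any coupling of standard normal vectors $U$ and $G$, the matrix $\mathbb E[UG^\top]$ has operator norm at most one. Hence $C(\nabla F(u)U)\le\|\nabla F(u)\|_*$, which proves Lemma 1. ∎
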